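# The Price of Sparsity for Accelerated Perceptron Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

On $n$ points with margin $\rho$, the perceptron returns a classifier with at most $1/\rho^2$ support vectors, whereas its Mirror Prox acceleration uses all $n$ points. We ask whether acceleration must cost sparsity. For deterministic algorithms based on matrix-vector products, it must. Discarding any fixed fraction of the points requires $\Omega(1/\rho^2)$ products when $\rho^{-2}\le n\le e^{o(1/\rho^2)}$, although $\tilde O(\rho^{-2/3})$ products suffice to separate the data. Likewise, a sparse $\epsilon$-infeasibility certificate requires $\Omega(1/\epsilon^2)$ products. The perceptron and von Neumann algorithms are thus optimal among deterministic sparse methods. Randomization removes the obstruction: for any fixed $\delta>0$, we find a classifier with at most $(1+\delta)/\rho^2$ support vectors using $\tilde O(\rho^{-2/3})$ products in expectation. This combines the best known rate with the optimal leading constant in the sparsity.

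## 1. Introduction

Let the columns of $A\in\mathbb R^{m\times n}$ be training points multiplied by their labels, with $\|A_j\|\le1$. Training a linear classifier means solving the *Linear Dual Feasibility Problem* (LDFP), $A^Ty>0$. We seek its solution as a combination $y=Ag$ of the data:

$$A^TAg>0. \tag{1}$$

The points with $g_j\ne0$ are the *support vectors*. System (1) is infeasible exactly when the *Linear Alternative Problem* (LAP)

$$Ax=0,\qquad x\in\Delta_n:=\{x\ge0:\mathbf 1^Tx=1\} \tag{2}$$

is feasible. An *$\epsilon$-solution* of LAP is an $x\in\Delta_n$ with $\|Ax\|\le\epsilon$. The difficulty of (1) is measured by the *margin*

$$\rho=\rho(A):=\max_{\|u\|=1}\min_j u^TA_j .$$

The perceptron solves (1) in at most $1/\rho^2$ updates (Novikoff, 1962). Each update involves one point, so this also bounds the number of support vectors. That number determines the cost of each prediction by a kernel classifier, and it controls generalization (Graepel et al., 2000).

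Yu et al. (2014) treat (1) and (2) together by *Mirror Prox for Feasibility Problems* (MPFP), which needs only $O(\sqrt{\log n}/\rho)$ or $O(\sqrt{\log n}/\epsilon)$ iterations. However, both of its outputs put positive weight on every point, so its kernelized classifier evaluates the kernel $n$ times per prediction. This raises a question: *is the loss of sparsity an accident of the algorithm, or is it the price of acceleration?*

The answer depends on randomization. Take any deterministic algorithm that makes $T$ products with $A$ and $A^T$, with arbitrary query vectors and unlimited computation. We show that the fraction of the data it can be guaranteed to discard is $\tilde O(\rho^2T)$ for LDFP and $O(\epsilon\sqrt T)$ for LAP. With the budget of MPFP, a classifier must therefore retain a $1-\tilde O(\rho)$ fraction of the points in the worst case. Discarding even one percent requires $\Omega(1/\rho^2)$ products. The proof builds a Gram matrix with a tiny diagonal that imitates the identity matrix on most coordinates.

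On the other hand, we give a randomized reduction that turns a saddle point solver into a sparse algorithm with the same rate. Its output meets Novikoff's bound up to a factor $1+\delta$.

## 2. Related Work

Earlier work falls into two groups, according to whether it aims at speed or at sparsity. Table 1 compares the guarantees for LDFP.

| | Products | Support vectors | Randomized |
|---|---|---|---|
| Perceptron | $O(1/\rho^2)$ | $1/\rho^2$ | no |
| MPFP | $O(\sqrt{\log n}/\rho)$ | $n$ | no |
| Karmarkar et al. (2026) | $\tilde O(\rho^{-2/3})$ | no guarantee | no |
| Mini-batch stochastic Mirror Prox | $O(\sqrt{\log n}/\rho)$ | $O(1/\rho^2)$ | yes |
| **Theorem 2** | $\Omega(1/\rho^2)$ necessary | at most $0.99n$ | no |
| **Theorem 4** | $\tilde O(\rho^{-2/3})$ | $(1+\delta)/\rho^2$ | yes |

*Table 1. Rates and sparsity for LDFP.*

The first group includes the $O(\sqrt{\log n}/\rho)$ methods of Soheili & Peña (2012), Yu et al. (2014) and Ramdas & Peña (2014). Karmarkar et al. (2026) reduced the number of products to $\tilde O(\rho^{-2/3})$. This matches the deterministic lower bound of Kornowski & Shamir (2024), and Wu & Fang (2026) obtain the same exponent for randomized saddle point solvers. Kornowski & Shamir also prove an $\Omega(1/\rho^2)$ bound for algorithms that can read single columns but cannot form $Ax$. We place no such restriction on the queries and constrain only the output.

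The second group adds support vectors one at a time, at the cost of a product each. It includes the von Neumann algorithm (Dantzig, 1992), herding (Chen et al., 2010), the sparsification of support vector machines by Cotter et al. (2013), and deterministic approximate Carathéodory algorithms (Mirrokni et al., 2017). Kernel thinning (Dwivedi & Mackey, 2021) is also sequential.

Sampling links the two groups. Maurey's argument (Pisier, 1981) sparsifies a certificate in one step, but it does not preserve separation at sample size $O(1/\rho^2)$. Sampling columns in mini-batches within stochastic Mirror Prox (Juditsky et al., 2011) gives the fourth row of Table 1. What Theorem 4 adds for classifiers is the rate $\rho^{-2/3}$ and the sharp constant. To our knowledge, no earlier lower bound shows that sparsity costs additional two-sided products.

Three of our tools are borrowed. Lemma 1 is the standard rotation argument (cf. Nemirovski, 1992). Charging leverage scores to a determinant is familiar from online row sampling (Cohen et al., 2016). Projected Gaussian vectors also appear in the construction of Kornowski & Shamir (2024).

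## 3. Notation and Preliminaries

We write $[x;y]$ for concatenation, $\|\cdot\|$ for the Euclidean or spectral norm, and $W_{j\cdot}$ for row $j$ of $W$. For $K\succeq0$, let $\|x\|_K^2=x^TKx$. For an index set $S$, $x_S$ is the restriction of $x$ and $I_S$ is the coordinate projector. We assume $n\ge2$, and $\tilde O$ hides polylogarithmic factors.

A *product* is a query $(x,y)\mapsto(Ax,A^Ty)$, and a *Gram product* is a query $x\mapsto A^TAx$. As in the oracle complexity literature, columns have norm at most one, whereas Yu et al. (2014) normalize them to exactly one.

The *Bilinear Saddle Point Problem* (BSPP) of a matrix $B$ is $\max_{\|z\|\le1}\min_{p\in\Delta}z^TBp$. Its value is $\max\{\rho(B),0\}$, and the *residual* of a feasible pair is $\|Bp\|-\min_iB_i^Tz$.

**Theorem 1 (known).** *If the columns of $B$ have norm at most one, a pair with residual at most $\varepsilon\le1$ can be found deterministically with $L\varepsilon^{-a}$ products, where either*

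*(a) $a=1$ and $L=O(\sqrt{\log n})$ (Nemirovski, 2004; Yu et al., 2014), or*

*(b) $a=2/3$ and $L$ is polylogarithmic in the dimensions and $1/\varepsilon$ (Karmarkar et al., 2026, Theorem 1.2).*

Below, $L\ge1$ denotes the largest such factor over the calls made. The next lemma lets us work with Gram products only. All proofs of numbered results are in the appendix.

**Lemma 1.** *Consider a deterministic algorithm that makes at most $T$ products, with $m\ge2T$. It can be simulated deterministically with $T$ Gram products, in the following sense. For every $G\succeq0$ of rank at most $m-T$, the simulation on $G$ reproduces the run of the algorithm on some $A$ with $A^TA=G$.*

## 4. General Resisting Oracle Framework

If $A^TA=\rho^2nI$, the margin is $\rho$ and every solution of (1) has full support. This instance is illegal for $n>1/\rho^2$, because its columns are too long. Our oracle starts from the identity matrix and shortens columns before the algorithm can detect their length.

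Fix a positive integer $h$. The oracle maintains the following objects:

- *A subspace* $X$ of the span of the queries.
- *A set of intact indices* $Z$.
- *A matrix* $K\succeq0$ that is positive definite on $X$. Queries are answered according to $H=K+I_Z$.
- *Leverage scores* $\ell_j=\max\{x_j^2:x\in X,\ \|x\|_K\le1\}$.

For $S\subseteq Z$, let $\iota z=[K^{1/2}z;z_S]$. To *compress $S$ onto* a subspace $V\supseteq\iota X$ is to replace $K$ by $\iota^T\Pi_V\iota$ and $Z$ by $Z\setminus S$, where $\Pi_V$ is the orthogonal projector onto $V$.

**Algorithm 1: Resisting oracle**

Start with $X=\{0\}$, $Z=\{1,\dots,n\}$ and $K=0$. On query $x_t$, for $t=1,\dots,N$:

1. Let $r$ be $x_t$ minus its $K$-orthogonal projection onto $X$. Let $S$ consist of $h$ indices of $Z$ with the largest $|r_j|$. Put $\zeta=[0;\operatorname{sign}(r_S)/\sqrt h]$, with $\operatorname{sign}(0)=1$. Compress $S$ onto $\iota X+\mathbb R\zeta$.
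2. If $r_S\ne0$, let $q_t\in X+\mathbb Rx_t$ be $H$-orthogonal to $X$ with $\|q_t\|_H=1$. Choose $w_t\perp x_1,\dots,x_{t-1}$. Set $K\leftarrow K+w_tw_t^T$ and $X\leftarrow X+\mathbb Rx_t$.
3. While some $j\in Z$ has $\ell_j>1/(4h)$, compress $\{j\}$ onto $\iota X$.
4. Answer $Hx_t$.

Output the final set $Z$, and the matrix $G$ obtained from $K$ by compressing this set onto $\iota X$.

The vectors $w_t$ are left open for customization. Let $W$ be the matrix with these columns.

**Lemma 2.** *Let $\lambda_t\ge0$ satisfy $h\sum_t(1+5\lambda_t)\le n$, and suppose that*

$$\lambda_t\ge\log\bigl(1+\min\{9n/h,\ (w_t^Tq_t)^{-2}\}\bigr)$$

*whenever $w_t$ is chosen. Then Algorithm 1 is well defined, $G\succeq0$ has rank at most $N$, and every answer equals $Gx_t$. Moreover:*

*(a) $n-|Z|\le h\sum_t(1+5\lambda_t)$.*

*(b) $\sqrt{G_{jj}}\le3/\sqrt h+\frac2{\sqrt3}\|W_{j\cdot}\|$ for all $j$, and $G\preceq I+WW^T$.*

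*(c) For $f$ in the span of the queries, $f^TGf\ge\|f_Z\|^2$, and $Gf-f$ agrees on $Z$ with a vector in the range of $W$.*

*(d) If $x_1=\mathbf 1$ and $w_1=\eta Hq_1$ with $\eta\ge0$, then $G\mathbf 1=(1+\eta^2)\mathbf 1$.*

With $W=0$, the matrix $G$ has diagonal at most $9/h$, yet it reproduces every query exactly on $Z$. The next choice gives up exactness in return for a constant $\lambda_t$.

**Lemma 3.** *Let $0<\eta\le1/3$. The choice $w_t=\eta Hq_t+\xi_t$ with $\xi_t\perp x_1,\dots,x_t$ is allowed and gives $w_t^Tq_t=\eta$. Suppose that, in Lemma 2, every nonzero $w_t$ has this form. Let $W$ and $\Xi$ collect these $w_t$ and $\xi_t$. Then*

$$\sqrt{G_{jj}}\le5/\sqrt h+2\|\Xi_{j\cdot}\|,\qquad\|(1+\eta^2)W-\Xi\|\le2\eta(1+\|\Xi\|).$$

## 5. Linear Feasibility Problems

### 5.1. Deterministic Algorithms for LDFP/LAP

Three customizations of Algorithm 1 give our main result.

**Theorem 2.** *Fix a deterministic algorithm that makes at most $T$ products. Let $m\ge2T+2$ and $\epsilon,\rho\in(0,1]$.*

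*(a) If $n\ge\epsilon^{-2}$, there is a feasible instance of LAP on which the output either is not an $\epsilon$-solution or has at least*

$$\bigl(1-37\epsilon\sqrt{T+2}\bigr)n$$

*nonzero entries.*

*(b) If $n\ge\rho^{-2}$, there is an instance with margin $\rho$ on which the output $g\in\mathbb R^n$ either violates (1) or has at least*

$$\bigl(1-65\rho^2(T+2)\log(1+\rho^{-2})\bigr)n$$

*support vectors.*

*(c) For each $\beta\in(0,1)$ there is $c_\beta>0$ with the following property. If $n\ge\rho^{-2}$ and $T+2+\log n\le c_\beta/\rho^2$, there is an instance with margin $\rho$ on which the output either violates (1) or has more than $(1-\beta)n$ support vectors.*

Parts (b) and (c) allow coefficients of either sign and ask for no margin from the classifier. The bound on $\log n$ in (c) is, up to a constant, the condition under which the rate of MPFP improves on that of the perceptron.

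The perceptron and von Neumann algorithms discard half of the points once $n$ exceeds a constant multiple of $1/\rho^2$ and $1/\epsilon^2$, respectively. By (c) and (a), their rates are optimal for this task.

The dependence on the discarded fraction is also sharp for such $n$, once $T$ exceeds the cost of MPFP. The gap is a constant in (a) and a logarithm in (b).

**Theorem 3.** *Let $\beta n\le n$ be a positive integer. A deterministic algorithm can find, with at most $(1-\beta)n+s$ nonzero coefficients,*

*(a) an $\epsilon$-solution of a feasible LAP in $O(\sqrt{\log n}/\epsilon+s)$ products, where $s=\lceil16\beta^2/\epsilon^2\rceil$;*

*(b) a solution of (1), when $\rho>0$, in $O(\sqrt{\log n}/\rho+s)$ products, where $s=1+10\beta/\rho^2$.*

### 5.2. BSPP Formulation for a Batch of Perceptron Updates

We now turn to randomized algorithms. A *$b$-sample* of $x\in\Delta_n$ is the empirical distribution $\hat x$ of $b$ independent draws from $x$. It satisfies $\mathbb E\hat x=x$ and $\mathbb E\|A(\hat x-x)\|^2\le1/b$.

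Let $P=\{y:A^Ty\ge\mathbf 1\}$. Any point at distance less than one from $P$ is a classifier. To decide which points to add to the current $g\ge0$, we use two subroutines.

**Game**$(g,R,\Lambda,\sigma)$ sets $c_j=\min\{A_j^TAg,\Lambda\}$ and solves the BSPP of

$$B=\begin{bmatrix}RA&RA\\c^T&\Lambda\mathbf 1^T\end{bmatrix}$$

to residual $\sigma$. From the solution $p=[p';p'']$ and $z=[d;\tau]$, it returns $x=p'+p''$, $\tau_+=\max\{\tau,0\}$ and $v=\|Bp\|$.

**Round** uses the last call of Game. With $b=\lceil200R^2/v^2\rceil$, it draws $b$-samples of $x$ until $\|A(\hat x-x)\|^2\le2/b$. It then sets

$$g\leftarrow\frac{\tau_+g+R^2\hat x/v}{v-\sigma}.$$

**Lemma 4.** *(a) Game returns $x$ with $R\|Ax\|\le v$ and $c^Tx\le v$.*

*(b) If $v\ge200\sigma$, then Round produces $g\ge0$ with $\operatorname{dist}(Ag,P)\le R/(4v)$.*

*(c) If $R\ge1$, $\operatorname{dist}(Ag,P)\le R$ and $\Lambda=2R$, then $v\ge1/\sqrt2$.*

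A small value of $v$ thus supplies a batch of points that behaves almost like a sequence of perceptron updates. A large value brings us close to $P$. The remaining distance, including the sampling error, can then be halved repeatedly with geometrically shrinking samples.

### 5.3. SAP: A Sparse Accelerated Perceptron

**Algorithm 2: SAP**

Input: $\bar\rho\in[\rho/2,\rho]$ and $\theta\in[\bar\rho,1/4]$. Set $g=0$ and $b_0=\lceil\theta^2/\bar\rho^2\rceil$.

*Phase I.* Repeat the following steps:

1. Call Game$(g,\sqrt{\theta b_0},\,2/\bar\rho,\,\theta/200)$.
2. If $v>\theta$, call Round and go to Phase II.
3. Draw $b_0$-samples of $x$ until $\|A(g+b_0\hat x)\|^2\le(1+4\theta)(\mathbf 1^Tg+b_0)$. Set $g\leftarrow g+b_0\hat x$.

*Phase II.* Set $R=\frac14\sqrt{b_0/\theta}$. While $R\ge1$, call Game$(g,R,2R,1/400)$, call Round, and halve $R$. Output $g$.

A preliminary solve either supplies $\bar\rho$ or yields a certificate. As with MPFP, feasibility need not be known in advance.

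**Theorem 4.** *Let $\delta,\epsilon\in(0,1]$. There is a randomized algorithm that returns either*

*(a) a solution $g\ge0$ of (1) with at most $(1+\delta)/\rho^2$ support vectors, or*

*(b) an $\epsilon$-solution of LAP with at most $\lceil(1+\delta)/\epsilon^2\rceil$ nonzero entries.*

*Its output is always correct, and its expected number of products is $O(\delta^{-5}L\max\{\rho,\epsilon\}^{-a})$, with $L$ and $a$ as in Theorem 1.*

When $\rho>\epsilon$, the outcome is necessarily (a). Its leading constant cannot be improved: $k$ orthonormal points have margin $k^{-1/2}$, and all of them must be support vectors.

## 6. Extensions

### 6.1. Kernelized Feasibility Problems

Theorem 2 is proved for Gram products, so it applies directly to kernelized algorithms. The upper bounds carry over as well. We run each solver call through Lemma 1, with a polynomially large $m$. The algorithm uses only $x$, $\tau_+$ and $v$, and the conclusions of Lemma 4 depend on $A$ only through $A^TA$.

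**Remark.** Theorem 2(b) persists for nearly normalized kernels. Replace the hard Gram matrix $M$ by $\nu M+(1-\nu)I$, where $0<\nu\le1$. Its diagonal lies in $[1-\nu,1]$, its margin is at least $\sqrt\nu\rho$, and on $Z$ it still answers queries as a positive multiple of the identity. We do not prove a lower bound for columns of norm exactly one.

### 6.2. Direct Access to the Data

Theorem 2 concerns access through products. If the columns can be read, one pass replaces the sampling in Round. For $j=1,\dots,n$, choose $k_j\in\{\lfloor bx_j\rfloor,\lceil bx_j\rceil\}$ to minimize

$$\Bigl\|\sum_{i\le j}(k_i-bx_i)A_i\Bigr\|^2+\sum_{i\le j}k_i .$$

An unbiased random choice would raise this quantity by at most $2bx_j$ in expectation, so its final value is at most $2b$. Hence $\hat x=k/b$ passes the test in Round and has at most $2b$ nonzero entries. Running Phase II from $g=0$ and $R=1/\bar\rho$ with Mirror Prox then gives $O(1/\rho^2)$ support vectors deterministically, in $O(mn\sqrt{\log n}/\rho)$ arithmetic operations.

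## 7. Conclusions

For deterministic algorithms based on products, sparsity raises the complexity of linear separation from about $\rho^{-2/3}$ to $\rho^{-2}$. For randomized algorithms, nearly optimal sparsity is available at the best known dense rate. It remains open whether the logarithm in Theorem 2(b) is needed for vanishing fractions, and whether exactly $\lfloor1/\rho^2\rfloor$ support vectors can be reached at an accelerated rate.

# Appendix

## 8. Proofs of the Results in the Main Text

### Proof of Lemma 1

We construct vectors $u_t$, which stand for $Ax_t$, and vectors $r_t$, which will be orthogonal to the range of $A$.

On query $(x_t,y_t)$, compute $Gx_t$. By a fixed rule, choose $u_t\perp r_1,\dots,r_{t-1}$ with $u_s^Tu_t=x_s^TGx_t$ for all $s\le t$. This is possible because the prescribed inner products form a positive semidefinite matrix and $m\ge2T$. Write $y_t=\sum_{s\le t}c_su_s+r_t$ with $r_t\perp u_1,\dots,u_t$, and answer $(u_t,\sum_sc_sGx_s)$.

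At the end, every $u_s$ is orthogonal to every $r_t$. Since $\operatorname{rank}G\le m-T$, the map $G^{1/2}x_s\mapsto u_s$ extends to a linear isometry $U$ from the range of $G^{1/2}$ into $\{r_1,\dots,r_T\}^\perp$. The matrix $A=UG^{1/2}$ satisfies $A^TA=G$ and agrees with all answers. □

### Proof of Lemma 2

Since $\iota^T\iota=K+I_S$ and $\Pi_V$ fixes $\iota X$, any compression produces $K'$ with

$$0\preceq K'\preceq K+I_S,\qquad K'x=(K+I_S)x\ \ (x\in X),\qquad\operatorname{range}K'\subseteq\operatorname{range}K+\mathbb R^S. \tag{3}$$

Thus it decreases $H$ in the semidefinite order, preserves $Hx$ for $x\in X$, and increases no $\ell_j$.

*Leverage scores.* At the start of a round, $\ell_j\le1/(4h)$ on $Z$. Let $K$ and $K'$ be the matrices before and after step 1. For $f=x+cr$ with $x\in X$, put

$$\alpha_1=\|x\|_K,\qquad\alpha_2=|c|\,\|r_S\|_1/\sqrt h,\qquad F=\|f\|_{K'}=\|\Pi_V\iota f\|.$$

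We have $|x_j|\le\alpha_1/(2\sqrt h)$ on $Z$, and $r^TKx=0$. Testing $\iota f$ against the vectors $\zeta$ and $\iota x$ of $V$ gives

$$F\ge\alpha_2-\alpha_1/2,\qquad F\|\iota x\|\ge\|\iota x\|^2-\alpha_1\alpha_2/2.$$

As $\|\iota x\|\ge\alpha_1$, the second inequality implies $F\ge\alpha_1-\alpha_2/2$. Hence $\alpha_1,\alpha_2\le2F$. In particular, $K'$ is positive definite on $X+\mathbb Rx_t$ when $r_S\ne0$.

For $j\in Z\setminus S$ we have $|r_j|\le\|r_S\|_1/h$, so

$$|f_j|\le(\alpha_1/2+\alpha_2)/\sqrt h\le3F/\sqrt h. \tag{4}$$

Adding $w_tw_t^T$ can only increase $F$. Therefore $\ell_j\le9/h$ on $Z$ at all times, and step 3 restores the bound $1/(4h)$.

*Consistency.* If $r_S\ne0$, then $x_t$ joins $X$. By (3) and the choice of later vectors $w_s$, the value $Hx_t$ never changes after it is reported.

If $r_S=0$, then $r_Z=0$ and $\iota r\perp V$, so $Hr=0$ after step 1. This persists, because compressions decrease $H$ and later $w_s$ are orthogonal to $r$. Since $x_t-r\in X$, the value $Hx_t$ again never changes.

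The last compression turns $H$ into $G$, so all answers equal $Gx_t$. Also $\operatorname{rank}G\le\dim X\le N$.

(a) Let $\Phi=\log\det(H|_X)-\log\det(K|_X)$, with both quadratic forms written in one basis of $X$. Then $\Phi\ge0$, and initially $\Phi=0$. By (3), step 1 does not increase $\Phi$. Each compression in step 3 decreases it by $\log(1+\ell_j)\ge1/(5h)$.

Step 2 leaves both forms unchanged on the old $X$. It therefore increases $\Phi$ by $\log(s_H/s_K)$, where $s_H$ and $s_K$ are the squared distances from $q_t$ to the old $X$ in the two forms. Before $w_tw_t^T$ is added, $s_H=1$, and (4) gives $1\ge s_K\ge1/(1+9n/h)$. The addition raises both by $(w_t^Tq_t)^2$. So $\Phi$ increases by at most $\lambda_t$.

After $t$ rounds, at most $h\sum_{s\le t}(1+5\lambda_s)$ indices have thus left $Z$. This proves (a). It also shows that $|Z|\ge h$ at the start of every round, as step 1 requires.

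(b) Suppose $j\in S$ is compressed onto $V=\iota X$. Then $\sqrt{K'_{jj}}=\|\Pi_V\iota e_j\|$ and $\langle\iota e_j,\iota x\rangle=(Kx)_j+x_j$, so

$$\sqrt{K'_{jj}}\le\sqrt{K_{jj}}+\sqrt{\ell_j}.$$

In step 1 we have $|\langle\iota x,\zeta\rangle|\le\|\iota x\|/2$ for $x\in X$. A unit vector $\iota x+c\zeta$ therefore satisfies $\|\iota x\|,|c|\le2/\sqrt3$, which gives

$$\sqrt{K'_{jj}}\le\tfrac2{\sqrt3}\Bigl(\sqrt{K_{jj}}+\tfrac1{2\sqrt h}+\tfrac1{\sqrt h}\Bigr).$$

In both cases $\sqrt{K'_{jj}}\le\frac2{\sqrt3}\sqrt{K_{jj}}+3/\sqrt h$.

Each index is compressed exactly once. At other times $K_{jj}$ grows only through the terms $(w_t)_j^2$. Let $\omega_1$ and $\omega_2$ be the sums of these terms before and after that compression. Then

$$\sqrt{G_{jj}}\le\frac3{\sqrt h}+\sqrt{\tfrac43\omega_1+\omega_2}\le\frac3{\sqrt h}+\tfrac2{\sqrt3}\|W_{j\cdot}\|.$$

The bound $G\preceq I+WW^T$ follows from (3), since $H$ starts at $I$.

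(c) Take $K$ just before the last compression. By consistency, $Gf=Kf+I_Zf$. By (3), the range of $K$ lies in $\operatorname{range}W+\mathbb R^{Z^c}$. Both claims follow.

(d) The first compression gives $K=\mathbf 1_S\mathbf 1_S^T/h$, so $H\mathbf 1=\mathbf 1$. Hence $w_1=\pm\eta\mathbf 1/\sqrt n$, and the first answer is $(1+\eta^2)\mathbf 1$. □

### Proof of Lemma 3

By the preceding proof, earlier queries lie in $X+\ker H$. They are therefore orthogonal to $Hq_t$, and hence to $w_t$. Also $w_t^Tq_t=\eta$, since $\xi_t\perp q_t$.

With $H$ taken just before the addition, consistency gives $Gq_t=Hq_t+\eta w_t$. It follows that the $q_t$ under consideration are $G$-orthogonal, with

$$q_t^TGq_t=1+\eta^2,\qquad(1+\eta^2)w_t=\eta Gq_t+\xi_t.$$

Let $Y$ have columns $Gq_t/\sqrt{1+\eta^2}$. Bessel's inequality gives $YY^T\preceq G$, and

$$(1+\eta^2)W=\eta\sqrt{1+\eta^2}\,Y+\Xi. \tag{5}$$

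Thus $\|W_{j\cdot}\|\le\frac13\sqrt{G_{jj}}+\|\Xi_{j\cdot}\|$. Substituting this into Lemma 2(b) and rearranging proves the first bound.

Similarly, $\|Y\|\le1+\|W\|\le1+\frac13\|Y\|+\|\Xi\|$, so $\|Y\|\le\frac32(1+\|\Xi\|)$. The second bound now follows from (5). □

### Proof of Theorem 2

By Lemma 1, we may assume that the algorithm uses Gram products. In each part, the hard Gram matrix $M$ is a linear combination of $G$ and $\mathbf 1\mathbf 1^T$ with coefficients fixed in advance. Algorithm 1 can therefore answer queries to $M$.

We use $N=T+2$ rounds. The first query is $\mathbf 1$, the next $T$ are those of the algorithm, and the last is its output. By Lemma 2(d), $\mathbf 1$ is an eigenvector of $G$ with a positive eigenvalue, so $\operatorname{rank}M\le T+2$, as Lemma 1 requires. Since the algorithm is deterministic, it repeats the same run on the final instance.

We will also use the following fact: if $M\mathbf 1=n\rho^2\mathbf 1$, then the margin is exactly $\rho$. Indeed, the mean $\bar y=A\mathbf 1/n$ has norm $\rho$ and satisfies $A^T\bar y=\rho^2\mathbf 1$.

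(a) Let $\beta=37\epsilon\sqrt N$. We may assume $\beta<1$. Choose $w_t=\frac13Hq_t$, $\lambda_t=\log10$, and

$$h=\lfloor50\epsilon^2n/\beta\rfloor+1\le51\epsilon^2n/\beta.$$

Then $h\sum_t(1+5\lambda_t)\le13hN\le\beta n/2$. Lemmas 2 and 3 give $G\mathbf 1=\frac{10}9\mathbf 1$ and $G_{jj}\le25/h$. Hence

$$M=\frac h{25}\Bigl(G-\frac{10}{9n}\mathbf 1\mathbf 1^T\Bigr)$$

is positive semidefinite with diagonal at most one. As $M\mathbf 1=0$, LAP is feasible.

Suppose the output $x\in\Delta_n$ has at least $\beta n$ zeros. At least $\beta n/2$ of them lie in $Z$. For $f=x-\mathbf 1/n$, Lemma 2(c) yields

$$\|Ax\|^2=\frac h{25}f^TGf\ge\frac h{25}\cdot\frac\beta{2n}>\epsilon^2.$$

(b) Choose $w_t=0$, $\lambda_t=\log(1+\rho^{-2})$ and $h=\lceil9\rho^2n\rceil\le10\rho^2n$. Then

$$h\sum_t(1+5\lambda_t)\le65\rho^2N\log(1+\rho^{-2})\,n,$$

and we may assume that this is less than $n$. By Lemma 2, $M=\rho^2nG$ has diagonal at most one and margin $\rho$. Moreover $(Mg)_j=\rho^2ng_j$ for $j\in Z$. So (1) forces $g_j>0$ throughout $Z$.

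(c) Put $\kappa=\beta/10$ and $h=\lceil200\rho^2n/\kappa^2\rceil$. We fix a small $\eta\le1/3$ in terms of $\beta$, and then a small $c_\beta$ in terms of $\beta$ and $\eta$. The letter $C$ denotes absolute constants. Note that $N/n\le c_\beta$.

*Choice of the perturbations.* Let $\Gamma$ be an $n\times N$ matrix of independent standard Gaussians, with columns $\gamma_t$. Let $\Pi_t$ project onto the span of $x_1,\dots,x_t$, and set $\xi_t=(I-\Pi_t)\gamma_t/\sqrt n$. Choose $w_1=0$, and $w_t=\eta Hq_t+\xi_t$ for $t\ge2$. The queries $x_1,\dots,x_t$ depend only on $\gamma_1,\dots,\gamma_{t-1}$.

With $\Xi=[\xi_1,\dots,\xi_N]$, each of the following holds with probability at least $0.9$.

1. $\|\Gamma\|\le C\sqrt n$. This is the standard Gaussian norm bound.

2. $\|\Gamma-\sqrt n\,\Xi\|\le C\sqrt N$. To see this, write the columns $\Pi_t\gamma_t$ in the Gram–Schmidt basis of the queries, padding with zeros to get an $N\times N$ matrix $D$. For fixed unit vectors $u,z$, the quantity $u^TDz$ is a sum of conditionally centered Gaussian increments with variances at most $z_t^2$. It exceeds $s$ with probability at most $e^{-s^2/2}$. A union bound over two $1/4$-nets of size $9^N$ proves the claim.

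3. $\|\Xi_{j\cdot}\|^2\le C(N+\log n)/n$ for all $j$. Conditionally on the past, $\sqrt n(\xi_t)_j$ is a centered Gaussian with variance at most one. Hence $\mathbb E\exp(n\|\Xi_{j\cdot}\|^2/4)\le2^{N/2}$, and a union bound applies.

4. For every $z\in\mathbb R^N$, at most $3\kappa n$ indices satisfy
$$|(\Gamma z)_j-1|\le\kappa(1+\|z\|). \tag{6}$$

To verify the fourth property, note first that each row satisfies (6) with probability at most $2\kappa$. If $\|z\|\ge1$, this holds because the density of $(\Gamma z)_j$ is at most $1/(\sqrt{2\pi}\|z\|)$. Otherwise the interval has length at most $4\kappa$ and lies in $[1/2,\infty)$, where every centered Gaussian density is below $1/2$. Next, slabs in $\mathbb R^N$ have VC dimension $O(N)$. The largest deviation of their empirical frequencies from their probabilities therefore has expectation at most $C\sqrt{N/n}$ (Vershynin, 2018, Theorem 8.3.23). Markov's inequality completes the verification when $c_\beta$ is small.

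Fix a $\Gamma$ with all four properties. Delete from $\Gamma$ and $\Xi$ the columns of rounds with no nonzero $w_t$. The four properties are preserved.

*The instance.* Take $\lambda_1=\log(1+9n)$, and $\lambda_t=\log(1+\eta^{-2})$ for $t\ge2$. Since $h\le201\rho^2n/\kappa^2$, a small $c_\beta$ ensures $h\sum_t(1+5\lambda_t)\le\kappa n$. Thus Lemma 2 applies, with $n-|Z|\le\kappa n$ and $G\mathbf 1=\mathbf 1$. Define

$$M=\rho^2\mathbf 1\mathbf 1^T+\frac{\rho^2}{\kappa^2}\bigl(nG-\mathbf 1\mathbf 1^T\bigr).$$

This matrix is positive semidefinite and has margin $\rho$. By Lemma 3 and property 3,

$$M_{jj}\le\rho^2+\tfrac14+C\rho^2(N+\log n)/\kappa^2\le1.$$

Let $E=\sqrt n(1+\eta^2)W-\Gamma$. Lemma 3 and properties 1 and 2 give $\|E\|\le C(\eta\sqrt n+\sqrt N)$. Our choice of $\eta$ and $c_\beta$ makes $\|E\|^2\le\kappa^3n$.

*Counting zeros.* Suppose $Mg>0$. Summing the coordinates gives $\mathbf 1^Tg>0$, so we may rescale $g$ to have $\mathbf 1^Tg=n$. With $f=g-\mathbf 1$,

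$$Mg=n\rho^2(\mathbf 1+Gf/\kappa^2).$$

The vector $Gf+\kappa^2\mathbf 1$ is therefore positive, and its mean is $\kappa^2$. By Markov's inequality, $|(Gf)_j|\le\kappa$ for all but $\kappa n$ indices.

By Lemma 2(c), there is a $z$ with $Gf=f+(\Gamma+E)z$ on $Z$. The bound on $\|E\|$ shows that $|(Ez)_j|\le\kappa\|z\|$ for all but $\kappa n$ indices.

Now let $j\in Z$ lie outside these two exceptional sets, and suppose $g_j=0$. Then $(\Gamma z)_j-1=(Gf)_j-(Ez)_j$, so $j$ satisfies (6). Hence $g$ has at most $\kappa n+\kappa n+\kappa n+3\kappa n<\beta n$ zeros. □

### Proof of Theorem 3

We use herding. Given $x\in\Delta_n$, start from $e=0$ and repeatedly add $A_j-Ax$ to $e$, where $j$ minimizes $A_j^Te$. Since $(A_j-Ax)^Te\le0$, each step raises $\|e\|^2$ by at most 4. With $O(b)$ products, a nonnegative coefficient vector of mass $\mu$ can thus be replaced by a $b$-sparse one of the same mass, while its image moves by at most $2\mu/\sqrt b$.

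(a) Find an $\epsilon/2$-solution by MPFP. Its $\beta n$ smallest entries have mass at most $\beta$. Replacing them by herding with $b=s$ moves the image by at most $\epsilon/2$.

(b) The classifier iterates of MPFP have norm at most one and are known nonnegative combinations of the columns (Yu et al., 2014, Section 6.1). Run it until its lower bound is at least half of its upper bound, which takes $O(\sqrt{\log n}/\rho)$ products. After rescaling, we have $g\ge0$ with $y^*=Ag\in P$ and $\|y^*\|\le2/\rho$. Hence $\mathbf 1^Tg\le\|y^*\|/\rho\le2/\rho^2$.

The $\beta n$ smallest entries of $g$ have mass $\mu\le2\beta/\rho^2$. Replace them by herding with $b=\lceil\mu\rceil$, obtaining $y$ with $\|y-y^*\|^2\le4\mu$. Then run the perceptron from $y$. Each update decreases $\|y-y^*\|^2$ by at least one, so at most $4\mu$ further points are added. □

### Proof of Lemma 4

(a) We have $Bp=[RAx;\ c^Tp'+\Lambda\mathbf 1^Tp'']$, and its last entry is at least $c^Tx$.

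(b) Let $y=Ag$ before the update. Every column of $B$ has inner product at least $v-\sigma$ with $z$. Using the first block of columns if $\tau\ge0$, and the second if $\tau<0$, we get

$$\frac{\tau_+y+Rd}{v-\sigma}\in P.$$

Also $z^TBp\ge v-\sigma$, so

$$\|d-RAx/v\|^2\le\|z-Bp/v\|^2\le2\sigma/v\le1/100.$$

The accepted sample satisfies $(R/v)\|A(\hat x-x)\|\le1/10$. The new $Ag$ is therefore within $R/(5(v-\sigma))\le R/(4v)$ of the point of $P$ displayed above.

(c) Take $y^*\in P$ with $\|y^*-Ag\|\le R$. The vector $[(y^*-Ag)/R;1]$ has norm at most $\sqrt2$. Its inner product with a column ending in $A_j^TAg$ is $A_j^Ty^*\ge1$. Its inner product with a column ending in $2R$ is at least $R\ge1$. The value of the BSPP, and hence $v$, is at least $1/\sqrt2$. □

### Proof of Theorem 4

We first analyze SAP. When $R\le\Lambda$ and $|c_j|\le\Lambda$ for all $j$, the columns of $B$ have norm at most $\sqrt2\Lambda$, so Game takes $O(L(\Lambda/\sigma)^a)$ products. By Markov's inequality, Round takes $O(1)$ products in expectation.

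*Phase I.* Until Round is called, $g$ is a nonnegative integer vector. With $k=\mathbf 1^Tg$, the acceptance test and the definition of the margin give

$$\rho^2k^2\le\|Ag\|^2\le(1+4\theta)k.$$

Thus $k\le(1+4\theta)/\rho^2\le2b_0/\theta^2$ and $\|Ag\|\le2/\bar\rho=\Lambda$. In particular, $c=A^TAg$, and Phase I has $O(\theta^{-2})$ iterations.

If $v\le\theta$, Lemma 4(a) gives $c^Tx\le\theta$ and $b_0\|Ax\|^2\le\theta$. Hence

$$\mathbb E\|A(g+b_0\hat x)\|^2\le\|Ag\|^2+(1+3\theta)b_0\le(1+4\theta)(k+b_0)-\theta b_0.$$

By Markov's inequality, a sample is accepted with probability at least $\theta b_0/(2(k+b_0))\ge\theta^3/6$. Phase I therefore takes $O(\theta^{-2}L(\theta\rho)^{-a}+\theta^{-5})$ products in expectation.

If $v>\theta$, Round adds at most $201b_0/\theta$ points. By Lemma 4(b), it leaves $\operatorname{dist}(Ag,P)\le\frac14\sqrt{b_0/\theta}$.

*Phase II.* By Lemma 4(b,c), the invariant $\operatorname{dist}(Ag,P)\le R$ is preserved. It implies $1-R\le c_j\le2R$. An iteration thus takes $O(LR^a)$ products in expectation and adds at most $401R^2$ points. Summing the geometric series gives $O(L\rho^{-a})$ products and at most $34b_0/\theta$ points. At termination $R<1$, so $g$ solves (1).

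Since $b_0\le2\theta^2/\bar\rho^2\le8\theta^2/\rho^2$, the total support is at most

$$\frac{1+4\theta}{\rho^2}+\frac{235b_0}\theta\le\frac{1+1884\theta}{\rho^2}.$$

*The complete algorithm.* Put $\theta=\delta/2000$ and $\epsilon'=\epsilon\sqrt\delta/2$. Solve the BSPP of $A$ to residuals $\sigma=1,\frac12,\frac14,\dots$, and stop when $v=\|Ax\|$ satisfies $v\le\epsilon'$ or $v\ge2\sigma$. This happens once $\sigma\le\max\{\rho,\epsilon'\}/2$, at a total cost of $O(L\max\{\rho,\epsilon'\}^{-a})$ products.

If $v\le\epsilon'$, draw $\lceil(1+\delta)/\epsilon^2\rceil$-samples of $x$ until $\|A\hat x\|\le\epsilon$. Since

$$\mathbb E\|A\hat x\|^2\le\epsilon^2\Bigl(\frac\delta4+\frac1{1+\delta}\Bigr)\le\epsilon^2\Bigl(1-\frac\delta4\Bigr),$$

this takes $O(1/\delta)$ products in expectation and gives outcome (b).

Otherwise $\bar\rho=v-\sigma$ lies in $[\rho/2,\rho]$, and $\rho>\epsilon'/2$. If $\bar\rho>\theta$, run the perceptron, which makes at most $\rho^{-2}\le\theta^{-2}$ updates. If $\bar\rho\le\theta$, run SAP. Either way we obtain outcome (a). Finally, $\rho\ge\frac{\sqrt\delta}4\max\{\rho,\epsilon\}$ and $a\le1$, so all of the costs above are $O(\delta^{-5}L\max\{\rho,\epsilon\}^{-a})$. □
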